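# One-Stage Convergence Analysis of Consensus-Based Federated Learning in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the main convergence theorem of Taya, Nishio, Morikura, and Yamamoto for decentralized federated learning (FL) in a function space. Their proof, like the standard analysis of distributed subgradient methods, first bounds the disagreement among devices over time and then inserts that bound into an estimate for the mean. We remove the first stage. Aggregation lowers a squared distance by an amount quadratic in the disagreement, while disagreement costs only a linear amount, so one application of the Cauchy–Schwarz inequality eliminates it. A single telescoping sum then gives a bound for arbitrary initial functions and arbitrary positive learning rates. The original finite-time theorem follows, with its constants, for every network of three or more devices. For two devices, the printed statement is false because a square is missing. We give a counterexample and prove the corrected statement.

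## I. Introduction

In decentralized FL, devices learn a common prediction function by communicating only with their neighbors. Taya *et al.* [1] study this problem in an $L^2$ space, where common losses are convex. Their meta-algorithm alternates local subgradient steps with neighborhood averaging. Their main result [1, Theorem 2] bounds the excess loss of the best mean function found in $t$ iterations, allowing the devices to have different data distributions.

The proof in [1] spends most of its effort on two tasks.

*Tracking the disagreement:* The iteration is unrolled, and the distance between the local functions and their mean is bounded by a convolution of the learning rates with a geometric sequence.

*Transferring it to the loss:* The mean is analyzed as an inexact subgradient method. Substituting the first bound produces a double sum, which is rearranged and estimated using the monotonicity of the learning rates.

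Both tasks arise from measuring progress by the mean alone. Aggregation leaves the mean unchanged, so its benefit has to be established separately. We instead measure the distance of the whole tuple of local functions from a reference trajectory. The benefit of aggregation and the cost of disagreement then appear in the same inequality. Table I compares the structure of the proofs.

**Table I. Comparison of finite-time analyses**

| Analysis | Separate disagreement bound | Learning rates | Initial points |
|---|---|---|---|
| [1, Theorem 2] | Needed | Nonincreasing | Arbitrary |
| [2, Theorem 8], rate statement | Needed | Constant | Equal |
| [3] | Needed (Lemma 6) | Nonincreasing, restricted decay | Equal |
| [4, Section 3] | Needed (Lemma 3.1) | Nonincreasing, restricted decay | Arbitrary |
| Theorem 1 below | Not needed | Any positive | Arbitrary |

This paper makes two contributions.

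1. We prove a convergence bound from one scalar inequality and one telescoping sum (Theorem 1). For a common initial function, it is the centralized subgradient bound with the squared Lipschitz constant $K^2$ replaced by $K^2/(1-\kappa^2)$, where $\kappa$ is the contraction factor of the network.
2. We deduce [1, Theorem 2] by comparing constants (Theorem 2). With three or more devices, one of its terms can be deleted. With two devices, that term needs a correction.

Section II reviews earlier analyses, and Section III fixes the setting. Section IV states the results, Section V compares the bounds, and Section VI concludes. The appendices contain the counterexample and the proofs, none of which uses a result of [1].

## II. Related works

*Distributed subgradient methods:* The two-stage analysis goes back to Nedić and Ozdaglar [5]. The most compact version we know is that of Nedić *et al.* [2, Theorem 8]; see [6, Theorem 5] for a restatement with a corrected constant. Olshevsky [3] and Wu *et al.* [4] use the same two stages on the way to finer conclusions, namely network independence and last-iterate rates. Wang and Ren [7] prove asymptotic convergence for general vanishing, nonsummable steps. For smooth losses, Yuan *et al.* [8] view decentralized gradient descent as gradient descent on a penalized objective. Our aim is a short finite-time proof for nonsmooth losses.

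*Inexact feasibility steps:* The telescoping of squared distances is the classical subgradient argument [9]. Absorbing a linear Lipschitz error into the quadratic gain of a feasibility step is also a known idea. It appears in the random projection methods of Nedić [10] and of Wang and Bertsekas [11], which are the closest precedents for our argument. We apply it with aggregation as the feasibility step. Negative disagreement terms are likewise retained in Lyapunov analyses of distributed stochastic methods, such as [12].

*Moving reference points:* Comparing iterates with a trajectory of a contractive map is familiar in online learning [13]. We use a trajectory of pure averaging. This makes the bound linear in the initial disagreement, as the statement of [1] requires, whereas a fixed reference point would give a quadratic term.

*Function-space FL:* Fang *et al.* [14] analyze asynchronous distillation under smoothness and realizability assumptions by coupling a consensus recursion with a descent recursion. They bound stationarity and disagreement rather than the convex optimality gap considered here.

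## III. Problem statement

We use the setting of [1]. There are $n\ge2$ devices, and device $i$ has a probability measure $\mu_i$ on an input space $\mathcal X$. Put
$$
\mu=\frac1n\sum_{i=1}^n\mu_i,\qquad \nu_i=\frac{\mathrm d\mu_i}{\mathrm d\mu},\qquad S_i=\sup\nu_i ,
$$
choosing versions of the densities with $0\le\nu_i\le n$. The spaces $L^2_{\mu_i}$ and $L^2_\mu$ consist of $\mathbb R^M$-valued functions. Device $i$ has a loss $\mathsf L_{\mu_i}:L^2_{\mu_i}\to\mathbb R$. The global loss is $\mathsf L_\mu=\frac1n\sum_i\mathsf L_{\mu_i}$, and $f^\star\in L^2_\mu$ is the ground truth.

**Assumption 1.** Each $\mathsf L_{\mu_i}$ is convex.

**Assumption 2.** Each $\mathsf L_{\mu_i}$ is $K_i$-Lipschitz on $L^2_{\mu_i}$.

The network is a connected undirected graph with maximum degree $\Delta$ and Laplacian $\Lambda$, whose second smallest eigenvalue is $\lambda_2>0$. The sharing rate satisfies $0<\varepsilon\le1/(2\Delta)$. These conditions hold throughout. We write
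$$
K=\max_i\sqrt{S_i}\,K_i,\qquad P=I-\varepsilon\Lambda,\qquad \kappa=1-\varepsilon\lambda_2 .
$$
In [1], $K$ and $\kappa$ are called $K_{\mathrm m}$ and $\kappa_2$.

## IV. One-stage analysis of consensus-based learning

### A. The meta-algorithm in a product space

For tuples $\boldsymbol a,\boldsymbol b\in(L^2_\mu)^n$, define
$$
\langle\boldsymbol a,\boldsymbol b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle_{L^2_\mu},\qquad F(\boldsymbol a)=\frac1n\sum_i\mathsf L_{\mu_i}(a_i).
$$
The norm used in [1] is $\|\boldsymbol a\|_{\Phi_n}=\sqrt n\,\|\boldsymbol a\|$. We identify $h\in L^2_\mu$ with $(h,\dots,h)$, which preserves its norm and gives $F(h)=\mathsf L_\mu(h)$. Every tuple is the orthogonal sum of its mean $\bar a=\frac1n\sum_i a_i$ and its disagreement $\boldsymbol a^\perp=\boldsymbol a-\bar a$.

The meta-algorithm starts from any tuple $\boldsymbol f_1$ and, with learning rates $\eta_t>0$, iterates
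$$
\boldsymbol f_{t+1}=P(\boldsymbol f_t-\eta_t\boldsymbol d_t),\qquad \boldsymbol d_t=(d_i^t\nu_i)_{i=1}^n. \tag{1}
$$
Here $d_i^t\in L^2_{\mu_i}$ is a subgradient of $\mathsf L_{\mu_i}$ at the $i$th component of $\boldsymbol f_t$. Let $D_t=\|\boldsymbol f_t^\perp\|$.

In this notation, the hypotheses become three facts. First, $\|h\|_{L^2_{\mu_i}}\le\sqrt{S_i}\,\|h\|_{L^2_\mu}$, so Assumption 2 gives
$$
|F(\boldsymbol a)-F(\boldsymbol b)|\le\frac Kn\sum_i\|a_i-b_i\|_{L^2_\mu}\le K\|\boldsymbol a-\boldsymbol b\|. \tag{2}
$$

Second, $d_i^t\nu_i\in L^2_\mu$ because $\nu_i$ is bounded, and $\langle d_i^t\nu_i,h\rangle_{L^2_\mu}=\langle d_i^t,h\rangle_{L^2_{\mu_i}}$. Averaging the local subgradient inequalities gives
$$
\langle\boldsymbol d_t,\boldsymbol f_t-\boldsymbol a\rangle\ge F(\boldsymbol f_t)-F(\boldsymbol a). \tag{3}
$$
Taking $\boldsymbol a=\boldsymbol f_t+\boldsymbol d_t$ and using (2) shows that $\|\boldsymbol d_t\|\le K$.

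Third, for $u\in\mathbb R^n$ we have $u^{\mathrm T}\Lambda u=\sum_{\text{edges }ij}(u_i-u_j)^2\le2\Delta|u|^2$. Thus the symmetric matrix $P$ fixes constant vectors and has eigenvalues in $[0,\kappa]\subset[0,1)$ on vectors of mean zero. Applying this at each input, to each output coordinate, and integrating gives
$$
Ph=h,\qquad \overline{P\boldsymbol a}=\bar a,\qquad \|(P\boldsymbol a)^\perp\|\le\kappa\|\boldsymbol a^\perp\|. \tag{4}
$$

### B. Convergence analysis

The following lemma replaces the disagreement analysis.

**Lemma 1.** For every tuple $\boldsymbol y$ and every $b\ge0$,
$$
\|P\boldsymbol y\|^2+2b\,\|(P\boldsymbol y)^\perp\|+b^2\le\|\boldsymbol y\|^2+\frac{b^2}{1-\kappa^2}.
$$

*Proof:* See Appendix B.

With $b=\eta_tK$, the middle term on the left is the cost of taking subgradients away from the mean. The right-hand side has no such term, so the usual subgradient argument telescopes.

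**Theorem 1.** For any positive learning rates, any $h\in L^2_\mu$, and $1\le m\le t$,
$$
2\sum_{\tau=m}^t\eta_\tau\big[\mathsf L_\mu(\bar f_\tau)-\mathsf L_\mu(h)\big]
\le\|\bar f_m-h\|^2+\frac{K^2}{1-\kappa^2}\sum_{\tau=m}^t\eta_\tau^2+4KD_m\sum_{\tau=m}^t\eta_\tau\kappa^{\tau-m}, \tag{5}
$$
with the convention $\kappa^0=1$.

*Proof:* See Appendix C.

Let $f_{\mathrm{best},t}$ have the smallest loss among $\bar f_1,\dots,\bar f_t$. Dividing (5) by $2\sum\eta_\tau$ shows that $\mathsf L_\mu(f_{\mathrm{best},t})\to\inf\mathsf L_\mu$ whenever $\eta_t\to0$ and $\sum\eta_t=\infty$. For a constant rate $\eta$, it shows that
$$
\lim_{t\to\infty}\mathsf L_\mu(f_{\mathrm{best},t})-\mathsf L_\mu(f^\star)\le\frac{\eta K^2}{2(1-\kappa^2)}. \tag{6}
$$

It remains to recover the particular finite-time form of [1]. Following that paper, let $C_1=\|\bar f_2-f^\star\|^2$ and $C_2=4K\kappa/(1-\kappa)$, and abbreviate its network term as
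$$
R_t=C_2(1-\kappa^{t-1})\Big(\eta_1\|\boldsymbol f_1\|_{\Phi_n}+\sqrt n\,K\sum_{\tau=1}^{t-1}\eta_\tau^2\Big).
$$

**Theorem 2.** Let the learning rates be nonincreasing, and let $t\ge2$. Then
$$
\mathsf L_\mu(f_{\mathrm{best},t})-\mathsf L_\mu(f^\star)\le\frac{C_1+\theta\sum_{\tau=2}^t\eta_\tau^2+R_t}{2\sum_{\tau=2}^t\eta_\tau} \tag{7}
$$
holds with $\theta=K^2$ for every $n\ge2$, and with $\theta=0$ for every $n\ge3$.

*Proof:* See Appendix D.

The statement printed as [1, Theorem 2] is (7) with $\theta=K$. Its proof supports $\theta=K^2$: a square is dropped when $\|\bar d_t\|^2$ is estimated. Theorem 2 gives this corrected statement in all cases. It also gives the printed statement whenever $n\ge3$ or $K\le1$. In the remaining case, the printed statement can fail, as Appendix A shows.

The disagreement bound [1, Theorem 1] is not needed above, but it is also immediate. By (1) and (4), $D_{t+1}\le\kappa(D_t+\eta_tK)$. Induction from $D_1\le\|\boldsymbol f_1\|$ gives
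$$
D_t\le\frac{1}{\sqrt n}\|\boldsymbol f_1\|_{\Phi_n}\kappa^{t-1}+K\sum_{\tau=1}^{t-1}\eta_\tau\kappa^{t-\tau}.
$$

## V. Evaluation of the bounds

The shorter argument also gives a smaller limiting bound. For a constant learning rate, the corrected bound of [1] tends to $\eta K^2/2$ multiplied by $1+4\sqrt n\,\kappa/(1-\kappa)$. The multiplier in (6) is $1/(1-\kappa^2)$, which is never larger and has no explicit dependence on $n$. Table II evaluates both on the ten-device ring lattices of [1], using the values of $\lambda_2$ reported there and $\varepsilon=1/(2\Delta)$.

**Table II. Multiplier of $\eta K^2/2$ in the limiting bound**

| Topology | $\Delta$ | $\lambda_2$ | $\kappa$ | [1], corrected | Bound (6) |
|---|---|---|---|---|---|
| R1 | 2 | 0.38 | 0.905 | 121.5 | 5.5 |
| R2 | 4 | 1.76 | 0.780 | 45.8 | 2.6 |
| R3 | 6 | 4.38 | 0.635 | 23.0 | 1.7 |

## VI. Conclusion

We proved the main theorem of [1], with one necessary correction for two devices, without tracking the disagreement over time. The convergence argument consists of Lemma 1 and one telescoping sum. Monotone learning rates and a case distinction enter only when the result is converted to the original constants.

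Like the theorem of [1], these results concern the exact function-space iteration. A natural next step is to find conditions under which distillation between neural networks satisfies an approximate form of Lemma 1.

## Appendix A. Toy model for the missing square

Take two adjacent devices with $\varepsilon=1/2$, so that $\kappa=0$ and $R_t=0$. Let $\mathcal X$ be a single point and $M=1$, so that functions are real numbers. Let $f^\star=0$, and give both devices the loss $K|f-f^\star|$.

Use $\eta_t=1$ and start both devices at $K/2$. The iterates alternate between $K/2$ and $-K/2$, so the excess loss is always $K^2/2$, and $C_1=K^2/4$. Inequality (7) reads
$$
\frac{K^2}{2}\le\frac{K^2}{8(t-1)}+\frac\theta2 .
$$
For $\theta=K=2$, this fails for every $t\ge2$. Letting $t\to\infty$ shows that no coefficient below $K^2$ is valid in general for $n=2$.

## Appendix B. Proof of Lemma 1

By orthogonality and (4), the left-hand side equals
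$$
\|\bar y\|^2+\big(\|(P\boldsymbol y)^\perp\|+b\big)^2\le\|\bar y\|^2+\big(\kappa\|\boldsymbol y^\perp\|+b\big)^2\le\|\bar y\|^2+\|\boldsymbol y^\perp\|^2+\frac{b^2}{1-\kappa^2}.
$$
The last step is the Cauchy–Schwarz inequality with the unit vector $(\kappa,\sqrt{1-\kappa^2})$. ∎

## Appendix C. Proof of Theorem 1

For $\tau\ge m$, let $\boldsymbol v_\tau=P^{\tau-m}\boldsymbol f_m^\perp$. By (4), this tuple has mean zero and $\|\boldsymbol v_\tau\|\le\kappa^{\tau-m}D_m$. We compare $\boldsymbol f_\tau$ with the pure averaging trajectory $h+\boldsymbol v_\tau$. Define
$$
\boldsymbol z_\tau=\boldsymbol f_\tau-h-\boldsymbol v_\tau,\qquad \boldsymbol y_m=\bar f_m-h,\qquad \boldsymbol y_{\tau+1}=\boldsymbol z_\tau-\eta_\tau\boldsymbol d_\tau .
$$
Then $\boldsymbol z_\tau=P\boldsymbol y_\tau$ for all $\tau\ge m$, by (1) and (4).

Write $\delta_\tau=\mathsf L_\mu(\bar f_\tau)-\mathsf L_\mu(h)$. Since $\boldsymbol f_\tau=\bar f_\tau+\boldsymbol z_\tau^\perp+\boldsymbol v_\tau$, (3) and (2) give
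$$
\langle\boldsymbol d_\tau,\boldsymbol z_\tau\rangle\ge F(\boldsymbol f_\tau)-F(h+\boldsymbol v_\tau)\ge\delta_\tau-K\|\boldsymbol z_\tau^\perp\|-2K\|\boldsymbol v_\tau\|.
$$
Expand $\|\boldsymbol y_{\tau+1}\|^2$, use $\|\boldsymbol d_\tau\|\le K$, and apply Lemma 1 with $b=\eta_\tau K$:
$$
\begin{aligned}
\|\boldsymbol y_{\tau+1}\|^2+2\eta_\tau\delta_\tau
&\le\|\boldsymbol z_\tau\|^2+2\eta_\tau K\|\boldsymbol z_\tau^\perp\|+\eta_\tau^2K^2+4\eta_\tau K\|\boldsymbol v_\tau\|\\
&\le\|\boldsymbol y_\tau\|^2+\frac{\eta_\tau^2K^2}{1-\kappa^2}+4KD_m\eta_\tau\kappa^{\tau-m}.
\end{aligned}
$$
Summing over $\tau=m,\dots,t$ proves (5). ∎

## Appendix D. Proof of Theorem 2

Put
$$
s=\sum_{j=1}^{t-1}\kappa^j,\qquad A=\sum_{\tau=1}^{t-1}\eta_\tau^2,\qquad B=\sum_{\tau=2}^{t}\eta_\tau^2\le A .
$$
Then $R_t=4\sqrt n\,sK(\eta_1\|\boldsymbol f_1\|+KA)$, and $4\sqrt n>5$. Let $G$ be the left-hand side of (7) multiplied by $2\sum_{\tau=2}^t\eta_\tau$. We must show that $G\le C_1+\theta B+R_t$.

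*Case $\kappa^{t-1}\ge1/5$.* Here $t-1\le5s$, and Lipschitz continuity alone suffices. The excess loss of $\bar f_2$ is at most $K\sqrt{C_1}$, so
$$
G\le2K\sqrt{C_1}\sum_{\tau=2}^t\eta_\tau\le C_1+K^2(t-1)B\le C_1+5sK^2A\le C_1+R_t .
$$

*Case $\kappa^{t-1}<1/5$.* Let $c=1/(1-\kappa^2)$. Apply Theorem 1 with $m=2$ and $h=f^\star$. Since $\eta_\tau\le\eta_1$, and $D_2\le\kappa(\|\boldsymbol f_1\|+\eta_1K)$ by (1) and (4),
$$
G\le C_1+4sK\eta_1\|\boldsymbol f_1\|+K^2\big(cB+4s\eta_1^2\big). \tag{8}
$$
Moreover,
$$
s=c\,\kappa(1+\kappa)(1-\kappa^{t-1})\ge\tfrac45\,c\,\kappa(1+\kappa). \tag{9}
$$
In particular, $s\ge c\kappa^2=c-1$. Hence $cB+4s\eta_1^2\le B+5sA$, and (8) proves the claim with $\theta=K^2$.

Suppose in addition that $n\ge3$. Then $\lambda_2\le\operatorname{tr}\Lambda/(n-1)\le3\Delta/2$, so $\kappa\ge1/4$. By (9), $c\le4s$. The case condition forces $t\ge3$, so $\eta_t^2\le A/2$. Therefore
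$$
cB+4s\eta_1^2\le4s(A+\eta_t^2)\le6sA\le4\sqrt n\,sA,
$$
and (8) proves the claim with $\theta=0$. ∎
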